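# A Direct Convergence Proof for the Enhanced Barrier-Smoothing Algorithm in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Xu, Dai, Liu and Wang on their Enhanced Barrier-Smoothing Algorithm (EBSA) asserts that accumulation points are Clarke stationary, and Bouligand stationary under an additional rate condition. This paper gives a short proof by passing to the limit in the linear system that the algorithm solves. No implicit function theorem or error bound is needed, and three of the original assumptions are removed. The statement requires one correction: accumulation points must be taken along the iterations that update the multipliers. These include all points treated by the original proof. For convergent runs we prove the statement as printed. For general runs we show by an example that the printed statement is false.

**Key Words.** Bilevel programs, Barrier smoothing, Gradient consistency, Augmented Lagrangian method

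## 1 Introduction

In a bilevel program, some of the variables are required to solve a second optimization problem. We study the model

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad H(x,y)=0,\quad y\in S(x),\tag{BP}$$

in which $S(x)$ is the set of minimizers of

$$\min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0.\tag{P$_x$}$$

The variables are $x\in\mathbb R^d$ and $y\in\mathbb R^l$, and $G,H,g$ have $p,q,m$ components. Throughout, $F,G,H,f,g,\nabla_yf$ and $\nabla_yg$ are continuously differentiable. Substituting a lower level solution branch $y(x)$ gives the nonsmooth problem

$$\min_x\ F(x,y(x))\quad\text{s.t.}\quad G(x,y(x))\le0,\quad H(x,y(x))=0.\tag{SP}$$

### 1.1 Existing Convergence Results

Facchinei, Jiang and Qi [5] obtained Clarke stationary (C-stationary) points of programs with equilibrium constraints by smoothing the complementarity conditions. The consistency of smoothed Jacobians with generalized Jacobians was studied by Chen, Qi and Sun [3]. Xu, Ye and Zhang combined gradient consistent smoothing with augmented Lagrangian [13] and SQP [14] methods. The result in [14] is stated along a selected subsequence, as ours will be.

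Xu, Dai, Liu and Wang [12] proposed EBSA, which solves the smoothed lower level problem only approximately. Their main result, [12, Theorem 4.5], assumes a regular lower level problem, bounded iterates and bounded multipliers, together with [12, Assumptions 3.1, 3.2 and 4.1]. It asserts that all accumulation points are C-stationary for (SP). Under condition (4.3) below, it asserts that they are Bouligand stationary (B-stationary).

Later work treats barrier hypergradients under strict complementarity [7], polyhedral lower level constraints [6], and the same smoothing applied to another reformulation [11]. These papers analyze different methods, and we know of no other proof for EBSA.

### 1.2 Research Motivation and Contributions

The central task is to identify the limits of the approximate Jacobians $V_k$ used by EBSA. In [12] this takes three stages:

- (i) a smooth solution mapping is constructed by strong regularity and implicit differentiation [12, Lemma 3.1, Theorem 3.1];
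- (ii) its derivative is compared with a generalized Jacobian through Lipschitz estimates [12, Theorem 3.2];
- (iii) two error bounds transfer this comparison to the iterates [12, Lemma 3.2, Theorems 3.3 and 4.2, Remark 4.1].

The solution mapping can be avoided altogether. The matrix $V_k$ solves a linear system whose coefficients converge with the iterates, apart from weights in the compact cube $[0,1]^m$. One identity shows that every limit of these weights is admissible in the definition of C-stationarity. This leads to the following results.

- (i) **A short proof.** Theorem 4.1 gives both stationarity conclusions along the iterations that update the multipliers. It rests only on Lemma 3.1, Theorem 3.1 and Lemma 4.1, whose proofs use linear algebra and compactness.
- (ii) **Fewer hypotheses.** We do not use [12, Assumptions 3.1, 3.2 and 4.1]. These impose uniform bounds on inverses, global Lipschitz constants and bounds, second derivatives of $F,G,H$, and a lower bound on the merit function.
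- (iii) **The scope of the theorem.** The statement in [12] refers to the entire sequence, whereas its proof considers only iterations at which all tests of the algorithm are passed. We prove the entire-sequence statement for convergent runs (Corollary 5.1). We do not prove it in general, because it is false (Example 5.1).

Section 2 collects the definitions. Section 3 treats the linear systems, and Section 4 proves the convergence theorem. Section 5, which is not needed for that proof, deals with the entire sequence. Section 6 concludes.

Gradients of scalar functions are columns, and $\nabla_xg,\nabla_yg$ are Jacobians with $m$ rows. The minimum of two vectors is taken componentwise. For a scalar function $\varphi(x,y)$ and $V\in\mathbb R^{l\times d}$, put

$$D_V\varphi:=\nabla_x\varphi+V^T\nabla_y\varphi .$$

## 2 Preliminaries

This section recalls the stationarity concepts and smoothing functions of [12].

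### 2.1 Regularity and stationarity

Let $\mathcal L(x,y,u):=f(x,y)+u^Tg(x,y)$. We call $(\bar x,\bar y,\bar u)$ a *KKT triple* if, with $\bar g:=g(\bar x,\bar y)$,

$$\nabla_y\mathcal L(\bar x,\bar y,\bar u)=0,\qquad \min\{\bar u,-\bar g\}=0 .$$

The triple is *regular* if it satisfies the two conditions of [12, Assumption 2.1]:

- (LICQ) the gradients $\nabla_yg_i$ with $\bar g_i=0$ are linearly independent;
- (SSOSC) $\xi^T\nabla^2_{yy}\mathcal L\,\xi>0$ for all nonzero $\xi\in\operatorname{aff}\mathcal C$, where

$$\mathcal C:=\{\xi:\ \nabla_yf^T\xi\le0,\ \ \nabla_yg_i^T\xi\le0\text{ whenever }\bar g_i=0\}.$$

A regular triple lies on a locally unique Lipschitz branch of KKT triples [9, 4], which supplies the function $y(x)$ in (SP). This fact gives (SP) its meaning but enters none of our proofs.

For $w\in\mathbb R^m$ and $W:=\operatorname{diag}(w)$, define

$$\mathcal A(x,y,u,w):=\begin{pmatrix}\nabla^2_{yy}\mathcal L&\nabla_yg^T\\ (W-I)\nabla_yg&W\end{pmatrix},\qquad a(x,y,u,w):=\begin{pmatrix}\nabla^2_{xy}\mathcal L\\ (W-I)\nabla_xg\end{pmatrix},$$

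where $\nabla^2_{xy}\mathcal L$ is the Jacobian of $\nabla_y\mathcal L$ in $x$.

The projection onto $\mathbb R^m_-$ acts as $t\mapsto\min\{t,0\}$ in each coordinate. For a KKT triple, its Clarke Jacobian at $\bar u+\bar g$ therefore consists of the matrices $W$ with

$$0\le w_i\le1,\qquad w_i\bar u_i=0,\qquad(1-w_i)\bar g_i=0,\qquad i=1,\dots,m.\tag{2.1}$$

Its Bouligand Jacobian consists of those for which also $w\in\{0,1\}^m$. At a regular triple, the sets used in [4, 12] are thus

$$M:=\{-\mathcal A(\bar x,\bar y,\bar u,w)^{-1}a(\bar x,\bar y,\bar u,w):\ w\text{ satisfies (2.1)}\}$$

and the subset $M^B$ obtained by requiring $w\in\{0,1\}^m$. The inverses exist by Lemma 3.1 below. Keeping the first $l$ rows of each matrix gives the sets $M_y$ and $M_y^B$.

**Definition 2.1** ([12, Section 2.1]). Let $(\bar x,\bar y,\bar u)$ be a regular KKT triple, and evaluate all functions at $(\bar x,\bar y)$. This point is *C-stationary* for (SP) if there are $\lambda,\mu$ and $V\in M_y$ with

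$$D_V(F+\lambda^TG+\mu^TH)=0,\qquad H=0,\qquad\min\{\lambda,-G\}=0.\tag{2.2}$$

It is *B-stationary* if $V$ can be taken in $M_y^B$. The *extended no nonzero abnormal multiplier constraint qualification* (ENNAMCQ) holds if no $(\lambda,\mu)\ne0$ and $V\in M_y$ satisfy

$$\lambda\ge0,\qquad D_V(\lambda^TG+\mu^TH)=0,\qquad\lambda^TG+\mu^TH\ge0.\tag{2.3}$$

### 2.2 The smoothing functions

For $s\in\mathbb R^m$, $r\ge0$ and $\rho>0$, put $t_i:=\rho s_i+g_i(x,y)$ and

$$z_i:=\tfrac12\Big(\sqrt{t_i^2+4r\rho}-t_i\Big),\qquad\kappa_i:=\tfrac12\Big(\sqrt{t_i^2+4r\rho}+t_i\Big).\tag{2.4}$$

These are continuous functions of $(x,y,s,r,\rho)$. They are positive when $r>0$, and

$$\kappa_i-z_i=t_i,\qquad z_i\kappa_i=r\rho.\tag{2.5}$$

For $r=0$ they are the negative and positive parts of $t_i$. In particular,

$$z=-g,\quad\kappa=\rho s\qquad\text{if $r=0$ and $(x,y,s)$ is a KKT triple.}\tag{2.6}$$

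For $r>0$, EBSA computes an approximate Jacobian $\tilde V$ from

$$\mathcal A(x,y,\kappa/\rho,w)\,\tilde V+a(x,y,\kappa/\rho,w)=0,\qquad w_i:=\frac{z_i}{z_i+\kappa_i/\rho}.\tag{2.7}$$

In [12] the weight is also written as $-g_i/(s_i-g_i)$. The two expressions agree at exact solutions of the smoothed lower level problem. At other points we use (2.7), which is always defined and lies in $[0,1]$, as [12] requires.

## 3 Limits of the approximate Jacobians

### 3.1 Nonsingularity

The following lemma is known [4, Proposition 2.3], and the same standard argument underlies [12, Lemma 3.1]. We include it to keep the paper self-contained.

**Lemma 3.1.** *If $(\bar x,\bar y,\bar u)$ is a regular KKT triple and $w$ satisfies (2.1), then $\mathcal A(\bar x,\bar y,\bar u,w)$ is nonsingular.*

**Proof.** Write $Q:=\nabla_{yy}^2\mathcal L$ and $J:=\nabla_yg$, with rows $J_i$. A vector $(\xi,\eta)$ in the kernel satisfies

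$$Q\xi+J^T\eta=0,\qquad w_i\eta_i=(1-w_i)J_i\xi,\quad i=1,\dots,m.\tag{3.1}$$

If $\bar u_i>0$, then $w_i=0$ and hence $J_i\xi=0$. This places $\xi$ in the subspace $\operatorname{aff}\mathcal C$. Indeed, the LICQ provides $\xi_0$ with $J_i\xi_0=0$ when $\bar u_i>0$ and $J_i\xi_0=-1$ for the other active indices. Since $\nabla_yf=-J^T\bar u$, both $\xi_0$ and $\xi+n\xi_0$ belong to $\mathcal C$ for large $n$.

Splitting $\eta_iJ_i\xi=w_i\eta_iJ_i\xi+(1-w_i)\eta_iJ_i\xi$ and using (3.1), we get

$$\xi^TQ\xi=-\sum_i\eta_iJ_i\xi=-\sum_i\big[(1-w_i)(J_i\xi)^2+w_i\eta_i^2\big]\le0 .$$

The SSOSC gives $\xi=0$, so $J^T\eta=0$. If $\bar g_i<0$, then $w_i=1$ and hence $\eta_i=0$. The LICQ now gives $\eta=0$. ∎

### 3.2 Gradient consistency at inexact points

In the next theorem, the points $(x_k,y_k,s_k)$ need not solve any equation.

**Theorem 3.1.** *Let $(x_k,y_k,s_k)$ converge to a regular KKT triple $(\bar x,\bar y,\bar u)$. Let $r_k,\rho_k>0$ satisfy $r_k\to0$ and $\rho_k\to\rho_*>0$.*

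*(a) For large $k$, system (2.7) at $(x_k,y_k,s_k,r_k,\rho_k)$ has a unique solution $\tilde V_k$. Every subsequence of $\{\tilde V_k\}$ has a further subsequence converging to an element of $M$.*

*(b) If $r_k=o\big((\rho_k(s_k)_i+g_i(x_k,y_k))^2\big)$ whenever $\bar u_i=\bar g_i=0$, then (a) holds with $M^B$ in place of $M$.*

**Proof.** Denote the quantities of Section 2.2 at the $k$th point by $t^k,z^k,\kappa^k,w^k$, and put $u^k:=\kappa^k/\rho_k$. By continuity and (2.6), $z^k\to-\bar g$ and $u^k\to\bar u$.

(a) Given any subsequence, refine it so that $w^k\to w\in[0,1]^m$. The definition of the weights says that

$$w_i^ku_i^k=(1-w_i^k)z_i^k .$$

Hence $w_i\bar u_i=-(1-w_i)\bar g_i$. By complementarity one side vanishes, so both do, and $w$ satisfies (2.1).

The coefficients of (2.7) converge to $\mathcal A(\bar x,\bar y,\bar u,w)$ and $a(\bar x,\bar y,\bar u,w)$. By Lemma 3.1, the systems along the refined subsequence are eventually nonsingular, and $\tilde V_k\to-\mathcal A^{-1}a\in M$. Since the initial subsequence was arbitrary, only finitely many of the systems are singular.

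(b) Unless $\bar u_i=\bar g_i=0$, condition (2.1) already forces $w_i\in\{0,1\}$. For the remaining indices, (2.5) gives $z_i^ku_i^k=r_k$ and $|t_i^k|\le(1+\rho_k)(z_i^k+u_i^k)$. Therefore

$$w_i^k(1-w_i^k)=\frac{r_k}{(z_i^k+u_i^k)^2}\le(1+\rho_k)^2\frac{r_k}{(t_i^k)^2}\to0 ,$$

and $w\in\{0,1\}^m$. ∎

**Remark 3.1.** The smoothing mappings of [12] solve $\nabla_y\mathcal L(x,y,s)=0$ and $s_ig_i=-r$ with $s>0$. At such points $z=-g$ and $\kappa=\rho s$. Differentiating these equations in $x$, and dividing the $i$th complementarity equation by $g_i-s_i$, produces (2.7). The gradient consistency result [12, Theorem 3.2] is thus the case of Theorem 3.1 in which the points lie on those mappings.

## 4 Convergence of the enhanced barrier-smoothing algorithm

We restate [12, Algorithm 4.1] with its original step numbers. Write $v_k:=(x_k,y_{k+1})$. Let $\bar\lambda^k,\bar\mu^k$ be the projections of $\lambda^k,\mu^k$ onto fixed boxes $[0,\lambda_{\max}]^p$ and $[\mu_{\min},\mu_{\max}]^q$. The merit function at iteration $k$ is

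$$\theta_k:=F+\frac1{2c_k}\sum_{i=1}^p\Big(\max\{0,\bar\lambda_i^k+c_kG_i\}^2-(\bar\lambda_i^k)^2\Big)+(\bar\mu^k)^TH+\frac{c_k}2\|H\|^2 .$$

Any quantity that an iteration does not reassign keeps its value.

**Algorithm 4.1 (EBSA).**

1. Choose $(x_1,y_1,s_1)$, $\lambda^1,\mu^1$ and positive numbers $r_1,\rho_1,c_1,\gamma_1,\tau_1,\varepsilon_1,\varepsilon$. Choose $\beta,\delta_0,\delta_1,\delta_2,\bar\rho\in(0,1)$ with $\delta_1<\delta_2$ and $\bar\rho<\rho_1$. Put $k:=1$.

2. Apply the stopping rule, if there is one.

3. Find an approximate lower level solution $y_{k+1}$ with
$$\|\nabla_y\mathcal L(v_k,\tilde s_{k+1})\|\le\gamma_k.$$
Here $z^k,\kappa^k$ are given by (2.4) at $(v_k,s_k,r_k,\rho_k)$, and $\tilde s_{k+1}:=\kappa^k/\rho_k$.

4. If $\|z^k+g(v_k)\|\le\gamma_k$, put $s_{k+1}:=\tilde s_{k+1}$, $\gamma_{k+1}:=\delta_1\gamma_k$ and $r_{k+1}:=\delta_1r_k$. Solve (2.7) at $(v_k,s_{k+1},r_k,\rho_k)$, and let $V_k$ be the first $l$ rows of the solution.

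   If the test fails, put $(s_{k+1})_i:=-r_k/g_i(v_k)$ when $g_i(v_k)<-\varepsilon$, and $(s_{k+1})_i:=(\tilde s_{k+1})_i$ for the other indices. Put $\rho_{k+1}:=\max\{\bar\rho,\delta_2\rho_k\}$ and $r_{k+1}:=\delta_2r_k$, and begin iteration $k+1$ at Step 3.

5. Put $d_k:=-D_{V_k}\theta_k(v_k)$ and $x_{k+1}:=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$\theta_k\big(v_k+\alpha(d_k,V_kd_k)\big)-\theta_k(v_k)\le-\alpha\delta_0\|d_k\|^2.\tag{4.1}$$

6. If $\|d_k\|\ge\tau_k$, begin iteration $k+1$ at Step 3. If $\|d_k\|<\tau_k$, put $\tau_{k+1}:=\delta_1\tau_k$ and
$$\lambda^{k+1}:=\max\{0,\bar\lambda^k+c_kG(v_k)\},\qquad\mu^{k+1}:=\bar\mu^k+c_kH(v_k).\tag{4.2}$$

7. Let $\sigma_k:=\big\|\big(\min\{\lambda^{k+1},-G(v_k)\},\,H(v_k)\big)\big\|_\infty$. If $\sigma_k<\varepsilon_k$, put $\varepsilon_{k+1}:=\delta_1\varepsilon_k$ and begin iteration $k+1$ at Step 2. If not, put $c_{k+1}:=c_k/\delta_1$ and begin it at Step 3.

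We consider infinite runs. In every such run $r_k\to0$, and $\rho_k$ is nonincreasing with limit at least $\bar\rho$. Let $K_1$ be the set of iterations that pass the test in Step 4. Let

$$K:=\{k\in K_1:\ \|d_k\|<\tau_k\}$$

be the set of iterations that update the multipliers.

**Assumption 4.1.** The sequence $\{(v_k,s_{k+1})\}$ is bounded, and each of its accumulation points that is a KKT triple is regular.

The additional condition in [12, Theorem 4.5(b)] is

$$\frac{r_k\rho_k}{(g_i(v_k)+\rho_k(s_{k+1})_i)^2}\to0,\qquad i=1,\dots,m.\tag{4.3}$$

**Lemma 4.1.** *Under Assumption 4.1, every infinite subset of $K_1$ contains a subsequence along which $(v_k,s_{k+1})$ converges to a regular KKT triple and $V_k\to V\in M_y$. If (4.3) holds, then $V\in M_y^B$.*

**Proof.** Since $K_1$ is infinite, $\gamma_k\to0$. For $k\in K_1$, the vectors $z^k$ and $s_{k+1}$ are positive, and Steps 3–4 and (2.5) give

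$$\|\nabla_y\mathcal L(v_k,s_{k+1})\|\le\gamma_k,\qquad\|z^k+g(v_k)\|\le\gamma_k,\qquad z_i^k(s_{k+1})_i=r_k .$$

Choose a subsequence along which $(v_k,s_{k+1})$ converges. These relations make its limit a KKT triple, which is regular by assumption. Now apply Theorem 3.1 to the points $(v_k,s_{k+1})$. ∎

We can now prove the main theorem. The distinction between bounded and unbounded penalty parameters is the usual one for safeguarded augmented Lagrangian methods [1]. Taking limits directly in inexact optimality systems is likewise familiar from complementarity constrained optimization [8].

**Theorem 4.1.** *Let Assumption 4.1 hold and let $\{(\lambda^k,\mu^k)\}$ be bounded.*

*(a) Every accumulation point of $\{(x_k,y_{k+1})\}_{k\in K}$ is C-stationary for (SP).*

*(b) If (4.3) holds, every such point is B-stationary for (SP).*

**Proof.** Let $\bar v$ be such a point. Then $K$ is infinite, so $\tau_k\to0$ and $d_k\to0$ along $K$. For $k\in K$, differentiating $\theta_k$ and using (4.2) gives

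$$-d_k=D_{V_k}\big(F+(\lambda^{k+1})^TG+(\mu^{k+1})^TH\big)(v_k).\tag{4.4}$$

The update (4.2) also gives

$$\sigma_k\le c_k^{-1}\big\|(\lambda^{k+1}-\bar\lambda^k,\ \mu^{k+1}-\bar\mu^k)\big\|_\infty.\tag{4.5}$$

For the components of $H$ this is immediate. If $\lambda_i^{k+1}=0$, then $G_i(v_k)\le0$ and $\min\{\lambda_i^{k+1},-G_i(v_k)\}=0$. If $\lambda_i^{k+1}>0$, this minimum has absolute value at most $|G_i(v_k)|=|\lambda_i^{k+1}-\bar\lambda_i^k|/c_k$.

If the test in Step 7 fails infinitely often, then $c_k\to\infty$, and (4.5) shows that $\sigma_k\to0$ along $K$. Otherwise $\sigma_k<\varepsilon_k$ for all large $k\in K$ and $\varepsilon_k\to0$, so again $\sigma_k\to0$ along $K$.

By Lemma 4.1 and the boundedness of the multipliers, there is a subsequence of $K$ along which

$$v_k\to\bar v,\qquad s_{k+1}\to\bar u,\qquad V_k\to V\in M_y,\qquad(\lambda^{k+1},\mu^{k+1})\to(\lambda,\mu),$$

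with $(\bar v,\bar u)$ a regular KKT triple. Taking limits in (4.4) and in the definition of $\sigma_k$ yields (2.2), which proves (a). Under (4.3) we have $V\in M_y^B$, which proves (b). ∎

The same lemma gives the multiplier bound of [12, Theorem 4.6], by the normalization used there.

**Theorem 4.2.** *Let Assumption 4.1 hold, and suppose that the ENNAMCQ holds at every KKT triple that is an accumulation point of $\{(v_k,s_{k+1})\}$. Then $\{(\lambda^k,\mu^k)\}$ is bounded, so Theorem 4.1 applies.*

**Proof.** Otherwise $n_k:=\|(\lambda^{k+1},\mu^{k+1})\|\to\infty$ along a subsequence of $K$. Refine it as in Lemma 4.1, and then so that $(\lambda^{k+1},\mu^{k+1})/n_k\to(\lambda,\mu)\neq0$. Clearly $\lambda\ge0$. Since $\bar\lambda^k\ge0$, the update (4.2) gives, term by term,

$$(\lambda^{k+1}-\bar\lambda^k)^TG(v_k)+(\mu^{k+1}-\bar\mu^k)^TH(v_k)\ge0 .$$

Divide this inequality and (4.4) by $n_k$. Because $\bar\lambda^k$, $\bar\mu^k$ and $d_k$ are bounded on $K$, the limit is (2.3). This contradicts the ENNAMCQ. ∎

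## 5 Accumulation points of the entire sequence

This section examines whether the restriction to $K$ in Theorem 4.1 can be dropped.

### 5.1 Convergent runs

**Lemma 5.1.** *Suppose that $g(v_k)\to\bar g$. Then $(s_k)_i\to0$ whenever $\bar g_i<0$. If $\{s_k\}$ is bounded, then $K_1$ is infinite.*

**Proof.** We have $s_k>0$ for $k\ge2$. Formula (2.4) gives $0\le\kappa_i-\max\{t_i,0\}\le\sqrt{r\rho}$, so

$$(\tilde s_{k+1})_i=\max\{(s_k)_i+g_i(v_k)/\rho_k,\,0\}+o(1).\tag{5.1}$$

Moreover, either $(s_{k+1})_i=(\tilde s_{k+1})_i$, or else $g_i(v_k)<-\varepsilon$ and $(s_{k+1})_i<r_k/\varepsilon$.

Let $\bar g_i<0$. Then there are $b>0$ and $0\le e_k\to0$ with

$$(s_{k+1})_i\le\max\{(s_k)_i-b,0\}+e_k$$

for large $k$. Once $e_k$ stays below $b/2$, the component falls by at least $b/2$ per iteration until it is at most $b$. From then on $(s_{k+1})_i\le e_k$. Hence $(s_k)_i\to0$, and $(\tilde s_{k+1})_i\to0$ by (5.1).

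If $\bar g_i=0$, then (5.1) gives $(\tilde s_{k+1}-s_k)_i\to0$. If $\bar g_i>0$, it gives $(s_k)_i\to\infty$. For bounded $\{s_k\}$ the last case is excluded, and (2.5) yields

$$z^k+g(v_k)=\rho_k(\tilde s_{k+1}-s_k)\to0 .$$

If $K_1$ were finite, $\gamma_k$ would eventually be a positive constant. The test in Step 4 would then hold for all large $k$, a contradiction. ∎

The next proof is the classical argument for the Armijo rule [2, Section 1.2].

**Lemma 5.2.** *Let Assumption 4.1 hold and let $K_1$ be infinite. Then $K$ is infinite if and only if $\liminf_{k\in K_1}\|x_{k+1}-x_k\|=0$.*

**Proof.** If $K$ is infinite, then $\|x_{k+1}-x_k\|\le\|d_k\|<\tau_k\to0$ along $K$.

Conversely, suppose that the lower limit is zero and $K$ is finite. For large $k\in K_1$, the function $\theta_k=\theta$ and the number $\tau_k=\tau$ are fixed, and $\|d_k\|\ge\tau$. Thus $\alpha_k\to0$ along a subsequence of $K_1$. By Lemma 4.1 we may assume that $v_k\to\bar v$ and $V_k\to V$ along it. Then $d_k\to\bar d:=-D_V\theta(\bar v)\ne0$.

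For large $k$ in this subsequence, the trial step $\alpha_k/\beta$ violates (4.1). Divide the violated inequality by $\alpha_k/\beta$, apply the mean value theorem and pass to the limit. This gives

$$-\|\bar d\|^2=\nabla\theta(\bar v)^T(\bar d,V\bar d)\ge-\delta_0\|\bar d\|^2,$$

which is impossible because $\delta_0<1$. ∎

**Corollary 5.1.** *Let Assumption 4.1 hold and let $\{(x_k,y_{k+1})\}$ converge. Then $K$ is infinite, so Theorem 4.1 holds without the restriction to $K$.*

**Proof.** Apply Lemma 5.1 and then Lemma 5.2. The only accumulation point of the sequence is then also its limit along $K$. ∎

### 5.2 A counterexample for general runs

The test (4.1) measures descent along a tangent to the graph of $y(x)$, which need not give descent on the graph itself. The following example uses this to make EBSA iterate the classical map $x\mapsto2x^2-1$ (cf. [10]).

**Example 5.1.** Let $d=l=m=1$, with no upper level constraints. Choose smooth, compactly supported functions $h,\chi$ with

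$$h(x)=x+\tfrac12x^2-\tfrac23x^3\quad(|x|\le2),\qquad\chi(y)=y\quad(|y|\le8),$$

and set

$$F(x,y):=\chi(y),\qquad f(x,y):=\tfrac12(y-h(x))^2,\qquad g(x,y):=-1 .$$

*The hypotheses of [12] hold.* The KKT triples are $(x,h(x),0)$, and all are regular. The merit function equals $F$, which is smooth and bounded, so [12, Assumption 4.1] holds. All derivatives of $h$ are bounded and $g$ is constant, which gives [12, Assumption 3.2]. The three matrices in [12, Assumption 3.1] are

$$I,\qquad\operatorname{diag}\big(1,-\rho z/(z+\kappa)\big),\qquad\operatorname{diag}(1,w).$$

Their inverses are bounded near $(s,r,\rho)=(0,0,\bar\rho)$, where $z=1$ and $\kappa=0$. There are no upper level multipliers to bound. Boundedness of the iterates and condition (4.3) are checked next.

*The iteration.* Take any admissible parameters, no stopping rule, and $x_1\in[-1,1]$. Solve Step 3 exactly, so that $y_{k+1}=h(x_k)$. Lemma 5.1 shows that $s_k\to0$ and that $K_1$ is infinite. In particular, (4.3) holds.

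For $k\notin K_1$ we have $x_{k+1}=x_k$. For $k\in K_1$, the first row of (2.7) gives $V_k=h'(x_k)$, whatever the weight. If $|x_k|\le1$, then $|h(x_k)|\le3$ and $|h'(x_k)|\le2$. Hence $d_k=-h'(x_k)$, and both $y_{k+1}$ and $y_{k+1}+V_kd_k$ lie in $[-7,7]$. For $\alpha=1$ the left side of (4.1) equals $-d_k^2$, so the unit step is accepted:

$$x_{k+1}=x_k-h'(x_k)=2x_k^2-1\in[-1,1].$$

The iterates are therefore bounded. If $x_1=\cos(2\pi\omega)$, then after $n$ iterations in $K_1$ the current point is $\cos(2\pi\,2^n\omega)$.

*The accumulation points.* For $|x|\le1$, the point $(x,h(x))$ is C-stationary exactly when $h'(x)=(1-x)(1+2x)=0$.

- (i) Let $\omega=1/5$. The iterates alternate between $\cos(2\pi/5)$ and $\cos(4\pi/5)$, so **no accumulation point is C-stationary**. Also $|d_k|=\sqrt5/2$ on $K_1$, so $K$ is finite.
- (ii) Let the binary expansion of $\omega$ list all finite binary words in succession. Every tail of $\{2^n\omega\}$ is then dense modulo $1$. Hence every $(x,h(x))$ with $|x|\le1$ is an accumulation point, and only two of these are C-stationary. Here $K$ is infinite by Lemma 5.2, since $|x_{k+1}-x_k|=|h'(x_k)|$ on $K_1$ and $h'(1)=0$.

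Run (i) refutes [12, Theorem 4.5] as printed. It also refutes [12, Theorem 4.4], which asserts that $K$ is always infinite. The proof of that assertion treats a remainder $o(\|\alpha_kd_k\|)$ as negligible, although $\alpha_kd_k$ need not tend to zero. Run (ii) shows that the restriction to $K$ remains necessary even if $K$ is assumed to be infinite.

## 6 Conclusions

The C- and B-stationarity properties of EBSA follow from one nonsingularity lemma and a passage to the limit in the algorithm's own equations. Under lower level regularity and boundedness alone, they hold along the multiplier updates and at the limit of every convergent run, with (4.3) added for B-stationarity. They can fail at other accumulation points. A guarantee for all runs would therefore need further hypotheses or a change to the algorithm, such as a line search that controls the error of the linear prediction of $y$.
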